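# The Gridless Homotopy Path in One Dimension: Exponential in the Worst Case, Quasi-Polynomial under Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homotopy methods for the Beurling LASSO (BLASSO) decrease the regularization parameter until the residual reaches a target standard deviation. We determine how complicated the solution path can be before that point, for real spikes on the circle and a point spread function whose spectrum is exactly $\{-n,\dots,n\}$. For every such filter, some observation produces at least $2^{\lfloor (n-1)/3\rfloor}-1$ breakpoints. We then show that white Gaussian noise on the observation alone rules this out. Let $K$ bound $n$, the norm of the signal, the noise level and its inverse, the inverse of the target, and the inverse of the smallest gain of the filter. With probability at least $1-1/K$, the path has at most $K^{C\log K(\log\log K)^2}$ breakpoints, and the inverse of this number bounds from below the curvature of the certificate at every spike along the path. No sparsity, separation or sign condition is imposed on the signal, and the operator is not perturbed.

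**Key words.** Beurling LASSO, homotopy, regularization path, smoothed analysis, non-degenerate certificate

## 1. Introduction.

### 1.1. Observation model and working hypotheses.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $n\ge1$, with the normalized $L^2$ norm $\|\cdot\|_2$. The imaging operator is $\Phi\mu=H*\mu$, where the point spread function (PSF) $H\in\mathcal T$ satisfies

$$0<h_{\min}\le|\hat H(k)|\le1\qquad(|k|\le n).\tag{1.1}$$

The ideal low-pass filter has $h_{\min}=1$. We observe

$$y=y_0+\xi,\tag{1.2}$$

where $y_0\in\mathcal T$ is arbitrary and $\xi$ has independent $\mathcal N(0,\sigma^2)$ coordinates in an orthonormal basis of $\mathcal T$. Up to normalization, this is white noise on $2n+1$ equally spaced pixels.

### 1.2. Gridless sparse recovery.

The BLASSO [3, 6] is the following problem over real measures:

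$$\min_{\mu}\ \tfrac12\|y-\Phi\mu\|_2^2+\lambda|\mu|(\mathbb T).\tag{$\mathcal P_\lambda$}$$

Its solutions $\mu_\lambda$ all have the same certificate $\eta_\lambda=\Phi^T(y-\Phi\mu_\lambda)/\lambda$. They are supported on the *contact points*, where $|\eta_\lambda|=1$.

Fast solvers are analyzed under the hypothesis that $\eta_\lambda''$ does not vanish at the contact points, and that each of these carries mass. This gives the finite termination of Sliding Frank-Wolfe (SFW) [7], and the curvature enters the rates in [4, 9]. The hypothesis is usually justified for a sparse signal at low noise, through a condition on that signal [8].

### 1.3. Homotopy.

Courbot and Colicchio [5] brought the homotopy method of [14] to measures; see [11] for a later use. They start at $\lambda_0=\|\Phi^Ty\|_\infty$ and decrease $\lambda$ until the standard deviation of the residual falls below $\sigma_{\rm target}$. Writing $\operatorname{std}(f)=\|f-\hat f(0)\|_2$, the range to be crossed is

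$$\mathcal I=\{0<\lambda\le\lambda_0:\ \operatorname{std}(y-\Phi\mu_\lambda)\ge\sigma_{\rm target}\}.$$

Their cost analysis counts one insertion per atom, sets removals aside, and expects the early stop to avoid exponential behavior. It also needs non-degeneracy at values of $\lambda$ that depend on the data. Two questions follow. How often can the support change on $\mathcal I$? Can the certificate be trusted to remain non-degenerate there?

For finite dictionaries, paths can be exponentially long [10, 13], but these examples choose the dictionary. Polynomial bounds in the smoothed model of [17] are proved in [12] and [16, Theorem 5.9], but they perturb every entry of the dictionary. Neither approach applies to a fixed PSF with a continuum of atoms. For measures, Poon and Peyré [15] proved that, with one-dimensional Fourier data and fixed $\lambda$, the solution is smooth near almost every $y$. This qualitative statement does not count breakpoints or bound the curvature.

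### 1.4. This paper.

Section 2 shows that the path can be exponentially long inside $\mathcal I$, for every PSF satisfying (1.1). Section 3 contains the main result: under the noise of (1.2), with high probability, both the number of breakpoints and the inverse curvature are quasi-polynomial on all of $\mathcal I$. To our knowledge, these are the first bounds of either kind for a gridless path. Most proofs are given in the appendices.

Throughout, $C$ denotes an absolute constant whose value may change.

## 2. Worst-case complexity of the path.

### 2.1. Certificates and breakpoints.

Equip $\mathcal T$ with the inner product

$$\langle f,g\rangle=\sum_{|k|\le n}\hat f(k)\overline{\hat g(k)}\,|\hat H(k)|^{-2}$$

and its norm $\|\cdot\|$. Then $\|\Phi^Tp\|=\|p\|_2$, and $\varphi_t=\Phi^T\Phi\delta_t$ satisfies $\langle f,\varphi_t\rangle=f(t)$. With $Y=\Phi^Ty/\lambda$ and $\nu=\mu/\lambda$, the optimality conditions are

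$$Y=\eta+\int\varphi_t\,d\nu(t),\qquad\|\eta\|_\infty\le1,\qquad\int\eta\,d\nu=|\nu|(\mathbb T).\tag{2.1}$$

Thus $\eta$ is the projection of $Y$ onto $\{\|f\|_\infty\le1\}$. We regard $\eta$ and $\nu$ as functions of $Y$.

A value of $\lambda$ is *regular* if, near it, the solution is unique and equals $\sum_{i\le N}a_i(\lambda)\delta_{t_i(\lambda)}$, with $N$ fixed, nonzero weights, distinct positions, and $a_i,t_i$ analytic. Otherwise it is a *breakpoint*. The next lemma is standard [8, 15].

**Lemma 2.1.** *If $\eta_\lambda$ is not constant, the solution is unique. If moreover every contact point has $\eta_\lambda''\ne0$ and carries mass, then $\lambda$ is regular.*

*Proof.* The contact points are among the at most $2n$ zeros of $\eta'$, so the corresponding $\varphi_t$ are independent. This gives uniqueness.

Now consider the equations $\eta(t_i)=\pm1$, $\eta'(t_i)=0$, with $\eta=Y-\sum a_i\varphi_{t_i}$. A vector $(\dot a,\dot t)$ in the kernel of their Jacobian satisfies $\|\dot\eta\|^2=\sum a_i\eta''(t_i)\dot t_i^2$. Since $a_i\eta''(t_i)<0$, that vector is zero, and the implicit function theorem applies. The $t_i$ remain non-degenerate extrema and $|\eta|<1$ elsewhere, so (2.1) persists. ∎

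### 2.2. An exponentially long path.

**Theorem 2.2.** *Let $n\ge4$ and let $H$ satisfy (1.1). There are $y\in\mathcal T$ with $\|y\|_2\le2/h_{\min}$ and an interval of values of $\lambda$ such that:*

- *on this interval the solution is unique and positive, and $\operatorname{std}(y-\Phi\mu_\lambda)\ge1/(4\sqrt n)$;*
- *the interval contains at least $2^{\lfloor(n-1)/3\rfloor}-1$ breakpoints.*

The proof is in Appendix A. It builds a parametric moment problem in which three extra points double the number of optimal supports, in the spirit of deformed products [1]. This problem is then placed in a tight cluster of contact points. Spikes are removed exponentially often along the resulting path, although the residual stays large.

## 3. The path under measurement noise.

### 3.1. Motivation.

The example of Theorem 2.2 is finely tuned, but it is not clear that noise destroys it. The noise has only $2n+1$ coordinates and leaves the atoms unchanged. Moreover, the signal may be dense on a long arc, where $1-|\eta|$ could a priori be exponentially small. The main task is to exclude such flat certificates for all $\lambda$ at once.

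### 3.2. Main result.

Call $\eta$ *$\kappa$-non-degenerate* if $1-|\eta(t)|\le\kappa$ implies $|\eta''(t)|\ge\kappa$.

**Theorem 3.1.** *Assume (1.1) and (1.2). Let $K\ge16$ be an upper bound for*

$$n,\quad\|y_0\|_2,\quad\sigma,\quad1/\sigma,\quad1/\sigma_{\rm target},\quad1/h_{\min},$$

*and put $\kappa=\exp\big(-C(\log K)^2(\log\log K)^2\big)$, for a suitable absolute constant $C$. With probability at least $1-1/K$:*

1. *for every $\lambda\in\mathcal I$, the solution is unique and $\eta_\lambda$ is $\kappa$-non-degenerate;*
2. *there are at most $1/\kappa$ values $\lambda\in\mathcal I$ at which some contact point carries no mass, and all other values in $\mathcal I$ are regular.*

For the ideal low-pass filter, the parameters of Theorem 2.2 are polynomial in $n$. With $\sigma_{\rm target}=1/(4\sqrt n)$, adding noise of any inverse polynomial level therefore reduces the number of breakpoints from $2^{\Omega(n)}$ to $n^{O(\log n(\log\log n)^2)}$. Theorem 3.1 also shows that the non-degeneracy hypothesis of [5, 7] holds on $\mathcal I$ except at those at most $1/\kappa$ values.

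### 3.3. Non-degeneracy and complexity analysis.

After increasing $K$ and adjusting $C$, we may assume that $K$ exceeds any given absolute constant. Put $L=\log K$, and write $a\lesssim b$ for $a\le K^Cb$. By Bernstein's inequality, $\|f^{(j)}\|_\infty\lesssim\|f\|\lesssim\|f\|_\infty$ on $\mathcal T$ for bounded $j$.

Call $Y$ *admissible* if $\|Y\|\le K^5$ and $\|\eta'\|_\infty\ge K^{-6}$. In that case $|\nu|(\mathbb T)=\langle\eta,Y-\eta\rangle\lesssim1$.

Let $\mathcal E=\{\|y\|_2\le K^3\}$. By Markov's inequality, $\mathcal E$ has probability at least $1-K^{-2}$. On $\mathcal E$ we have $\lambda_0\le K^4$. Every $\lambda\in\mathcal I$ satisfies $\lambda\operatorname{std}(\eta_\lambda)\ge K^{-2}$. Hence, on $\mathcal E$, it lies in $[K^{-2},K^4]$ and gives an admissible $Y$.

From now on, *the path* is the set of admissible points $\theta\Phi^Ty$ with $\theta\in[K^{-4},K^2]$, and it is taken to be empty outside $\mathcal E$. Probabilities are outer probabilities where needed. The letter $z$ stands for either of the nonnegative polynomials $1\mp\eta$.

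**Proposition 3.2** (Bounded order of contact). *There are an absolute integer $k_1\ge2$ and a number $a\in[e^{-CL^2\log^2L},K^{-3}]$ with the following property. Except with probability $2K^{-3}$, every point of the path satisfies*

$$\max_{0\le j\le k_1}|z^{(j)}(t)|\ge a\quad\text{for all }t\text{ and both choices of }z.\tag{3.1}$$

This is the central step, proved in Appendices B and C. Write $1-\eta^2=|Q|^2$ on the unit circle. The certificate can move in directions of size $|Q|$, whereas the relevant Taylor coefficients of $\eta$ have size $|Q|^2$. If $Q$ grows rapidly on some complex disc, this mismatch confines the data to a thin slab of large codimension. Rapid growth is therefore unlikely. A chain of discs then carries a lower bound on $|Q|$ to every point of the circle.

**Proposition 3.3** (Lowering the order). *There is an absolute constant $B>1$ such that the following holds for $3\le k\le k_1$ and $0<a\le K^{-3}$. With probability at least $1-a$, no point of the path has $t$ and $z$ with*

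$$|z^{(j)}(t)|\le a^B\quad(0\le j<k),\qquad|z^{(k)}(t)|\ge a.\tag{3.2}$$

**Proposition 3.4** (Counting). *Let $0<\kappa\le1/K$. Consider the $\kappa$-non-degenerate points of the path that have a massless contact point. Their number is bounded by a random variable of expectation at most $\kappa^{-C}$.*

Both propositions are proved in Appendix D.

*Proof of Theorem 3.1.* Apply Proposition 3.2, then Proposition 3.3 for $k=k_1,\dots,3$, replacing $a$ by $a^B$ each time. Except with probability $CK^{-3}$, the whole path satisfies $\max(z,|z'|,|z''|)\ge a$ for some deterministic $a\ge e^{-CL^2\log^2L}$.

Since $z\ge0$ and $|z''|\le n^2$, we have $z'^2\le2n^2z$. Hence $z(t)\le\kappa:=a^2/(4n^2)$ forces $|z''(t)|\ge a\ge\kappa$. Together with Lemma 2.1, this proves the first claim.

By Proposition 3.4 and Markov's inequality, massless contact points occur at most $K^2\kappa^{-C}$ times, except with probability $K^{-2}$. Lemma 2.1 gives regularity elsewhere. It remains to decrease $\kappa$ and add the failure probabilities. ∎

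## 4. Discussion.

Stopping on the residual does not make the gridless path short in the worst case, but measurement noise makes it quasi-polynomial. These results concern the exact path. They do not bound the running time of the algorithm of [5], which may jump over breakpoints.

We do not know whether the bound of Theorem 3.1 can be made polynomial. Our proof loses at least a power of $K$ at each of about $\log n$ scales. It also relies on the Fejér-Riesz factorization, so it does not cover the three-dimensional setting of [5].

## Appendix A. Construction of a long path.

**Lemma A.1.** *Let $\ell\ge0$ and $d=2\ell$. There are a set $X\subset\mathbb R$ of $3\ell+1$ points, a function $c:X\to\mathbb R$, reals $m_0,\dots,m_{d-1}$, and $2^\ell$ distinct subsets $S\subset X$ of size $d+1$, each with a real $\tau_S$, such that:*

*(a) the solution $(a_s)_{s\in S}$ of $\sum a_ss^j=m_j$ $(j<d)$ and $\sum a_ss^d=\tau_S$ is positive;*

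*(b) the polynomial $P_S$ of degree at most $d$ that interpolates $c$ on $S$ satisfies $P_S<c$ on $X\setminus S$.*

*Proof.* For $\ell=0$, take $X=S=\{0\}$, $c=0$ and $\tau_S=1$.

For the induction step, scale all moments by a small positive factor. We can then choose $m_d$ such that every $\tau_S$ equals $m_d-(1+u_S)/2$ for some $u_S\in(0,1)$. For small $h>0$, set

$$X'=hX\cup\{-1,1,2\},\qquad m'_j=h^{j-d}m_j\ \ (j\le d),\qquad m'_{d+1}=1,$$

$$c'(hs)=h^{d+1/2}c(s),\qquad c'(\pm1)=1,\qquad c'(2)=0.$$

Each $S$ yields two subsets: $hS\cup\{1,2\}$ with $\tau'=2-u_S$, and $hS\cup\{-1,2\}$ with $\tau'=2+u_S$.

Write the weights as $h^{-d}a_s$ at $hs$ and $x^{-d}b_x$ at the two new points $x$. Multiply the moment equation of order $j\le d$ by $h^{d-j}$. As $h\to0$, the system tends to the invertible system

$$\sum a_ss^j=m_j\ \ (j<d),\qquad\sum a_ss^d+\sum b_x=m_d,\qquad\sum b_xx=1,\qquad\sum b_xx^2=\tau'.$$

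The last two equations give $(b_1,b_2)=(u_S,\frac{1-u_S}2)$ or $(b_{-1},b_2)=(\frac{u_S}3,\frac{3+u_S}6)$. In both cases $\sum b_x=(1+u_S)/2$, so the $a_s$ are the old weights. Since $d$ is even, (a) holds for small $h$.

The new interpolant has the form

$$h^{d+1/2}P_S(x/h)+(\alpha+\beta x)\prod_{s\in S}(x-hs).$$

On $\{-1,1,2\}$ it tends to $x^{d+1}(2-x)$ for the first subset and to $x^{d+1}(x-2)/3$ for the second. It is therefore negative at the omitted new point, where $c'=1$. At $hs$ it equals $h^{d+1/2}P_S(s)+O(h^{d+1})$. This proves (b). ∎

*Proof of Theorem 2.2.* Apply the lemma with $\ell=\lfloor(n-1)/3\rfloor$.

*First step: the direction of the path.* Let $\psi_j=\partial_t^j\varphi_t|_{t=0}/j!$ and $V=\operatorname{span}(\psi_0,\dots,\psi_d)$. Write the projection of the constant $1$ onto $V$ as $\sum\gamma_j\psi_j$. We claim that $\gamma_d\ne0$.

The component of $\psi_d$ orthogonal to $\psi_0,\dots,\psi_{d-1}$ has Fourier coefficients proportional to $|\hat H(k)|^2\pi_d(k)$. Here $\pi_d$ is the orthogonal polynomial of degree $d$ for the even weight $|\hat H|^2$ on $\{-n,\dots,n\}$. The inner product of this component with $1$ is a nonzero multiple of $\pi_d(0)$. As $\pi_d$ is even with simple zeros, $\pi_d(0)\ne0$, which proves the claim. Put $\theta_S=\tau_S/\gamma_d$.

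*Second step: the cluster.* Let $v_0=\sum_{j<d}h^{j-d}m_j\psi_j$, with a new small parameter $h$. By (a) and Taylor's formula,

$$v_0+\theta_S\cdot1=h^{-d}\sum_{s\in S}a_s\varphi_{hs}+R_h,\qquad R_h\to R_0\in\operatorname{span}(\psi_0,\dots,\psi_{d-1})+V^\perp.$$

Let $e_0,\dots,e_d$ be the successive divided differences of $t\mapsto\varphi_t$ at the nodes $hS$, so that $e_j\to\psi_j$. Decompose $R_h=\sum\rho_je_j+p$, requiring $p(hs)=h^{d+1/2}c(s)$ on $S$.

This requirement prescribes values $\langle p,e_j\rangle=O(h^{1/2})$. The Gram system then shows that the $\rho_j$ converge, that $\rho_d\to0$, and that $p$ is bounded. Since $e_j$ combines the $\varphi_{hs}$ with coefficients $O(h^{-j})$, we get

$$v_0+\theta_S\cdot1=\sum_{s\in S}a'_s\varphi_{hs}+p,\qquad a'_s=h^{-d}(a_s+o(1))>0.$$

The interpolation error formula gives $p(hs)=h^{d+1/2}P_S(s)+O(h^{d+1})$ on all of $X$. Fix a small $h$. Choose $g\in\mathcal T$ with $g(hs)=h^{d+1/2}c(s)$ on $X$, and put $v=v_0-g$. Let

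$$\eta_0(t)=1-\gamma\prod_{s\in X}\sin^2\frac{t-hs}2\in\mathcal T,$$

with $\gamma$ chosen so that $\min\eta_0=0$. By (b),

$$v+\theta_S\eta_0=\sum_{s\in S}a'_s\varphi_{hs}+p_S,\qquad p_S=0\text{ on }hS,\qquad p_S<0\text{ on }h(X\setminus S).\tag{A.1}$$

*Third step: the BLASSO.* Take $\Phi^Ty=\eta_0+\varepsilon v$ and $1/\lambda=1+\varepsilon\theta$, with $\theta$ in the convex hull of the $\theta_S$. As $\varepsilon\to0$, $\eta_\lambda\to\eta_0$ uniformly in $\theta$. For small $\varepsilon$, the solutions are therefore unique, positive, and supported in fixed disjoint arcs around the points of $hX$. Since $\|\eta_0\|\le1/h_{\min}$ and $\operatorname{std}(\eta_0)\ge1/(2\sqrt{2n})$, the stated bounds on $y$ and the residual hold.

The normal cone of $\{\|f\|_\infty\le1\}$ at $\eta_0$ is generated by the $\varphi_{hs}$, $s\in X$. Thus (A.1) is the Moreau decomposition along the normal and tangent cones. At a point of a closed convex set, the directional derivative of the projection is the projection onto the tangent cone [18]. At $\theta=\theta_S$ this gives

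$$\eta_\lambda=\eta_0+\varepsilon p_S+o(\varepsilon),\qquad\varepsilon^{-1}\int\varphi_t\,d\nu\to\sum_{s\in S}a_s'\varphi_{hs}.$$

By the first relation, the arcs indexed by $X\setminus S$ contain no contact point. By the second, $\nu/\varepsilon\to\sum a'_s\delta_{hs}$ weakly, so the arcs indexed by $S$ carry mass. Both facts persist near $\theta_S$, by continuity of the unique solution.

The set of occupied arcs is constant on any interval of regular values. Hence the $2^\ell$ numbers $\theta_S$ are distinct, and a breakpoint lies strictly between any two consecutive ones. ∎

## Appendix B. Thin sets of data.

Let $\mathcal T_{\mathbb C}$ be the complexification of $\mathcal T$. For two admissible points $Y$ and $\tilde Y$, put $D=\|\tilde\eta-\eta\|$. Conditions (2.1) give

$$\langle\tilde\eta-\eta,\tilde Y-Y\rangle\ge D^2+\int(1-|\eta|)\,d|\tilde\nu|,\tag{B.1}$$

$$\langle f,\tilde Y-Y\rangle=\langle f,\tilde\eta-\eta\rangle+\int f\,d\tilde\nu-\int f\,d\nu\qquad(f\in\mathcal T_{\mathbb C}).\tag{B.2}$$

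Our first lemma fixes the noise outside a subspace, as in isolation arguments [2].

**Lemma B.1** (Slices). *Let $\mathfrak B$ be a set of admissible points and $0<\varepsilon\le1$. Let $T:\mathbb R^q\to\mathcal T$ be linear, with $q\le2n+1$ and $\|T\|\le1$. Suppose that each $Y\in\mathfrak B$ has an orthogonal projector $P$ of rank $m\ge1$ such that*

$$Y+T\tau+e\in\mathfrak B,\quad|\tau|\le1,\quad\|e\|\le2\varepsilon\quad\Longrightarrow\quad|P\tau|\le\omega.$$

*Then, for each $\theta\in[K^{-4},K^2]$,*

$$\mathbb P\big(\operatorname{dist}(\theta\Phi^Ty,\mathfrak B)<\varepsilon\big)\le(K^C\omega)^m.$$

*Moreover, the path meets $\mathfrak B$ with probability $\lesssim\varepsilon^{-1}(K^C\omega)^m$.*

*Proof.* The vector $Z=\theta\Phi^Ty$ is an isotropic Gaussian. On the ball of radius $K^5+2$, the logarithm of its density is $K^{16}$-Lipschitz. Let $\mathfrak A$ be the open $\varepsilon$-neighborhood of $\mathfrak B$. Let $\tau$ be independent of $Z$ and uniform in the ball of radius $\varrho=K^{-16}$. Then

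$$\mathbb P(Z\in\mathfrak A)\le3\,\mathbb P(Z+T\tau\in\mathfrak A).$$

Fix $Z$, and suppose that $Z+T\tau_0$ is within $\varepsilon$ of $Y\in\mathfrak B$ for some $\tau_0$ in that ball. Every $\tau$ in the ball with $Z+T\tau\in\mathfrak A$ then satisfies $|P(\tau-\tau_0)|\le\omega$. This slab occupies a fraction at most $(q\omega/\varrho)^m$ of the ball, which proves the first claim. For the second, take a union bound over a grid of values of $\theta$ with step $\varepsilon K^{-3}$. ∎

**Lemma B.2** (Slabs). *Let $\Lambda$ be a complex-linear map from $\mathcal T_{\mathbb C}$ to a Hilbert space, with $\|\Lambda\|\le K$. Fix $c\in\mathbb R$, $\beta,G>0$ and $m\ge1$. Let $\mathfrak B$ be a set of admissible points. Suppose that, for each of them, $\|\Lambda(\eta-c)\|\le\beta$ and there is an $m$-dimensional subspace $E\subset\mathcal T_{\mathbb C}$ with*

$$G\sqrt\beta\,|f(t)|\le\|\Lambda f\|\Big(\sqrt{1-\eta(t)^2}+\sqrt\beta\Big)\qquad(f\in E,\ t\in\mathbb T).\tag{B.3}$$

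*Then the path meets $\mathfrak B$ with probability $\lesssim(1+1/\beta)(K^C/G)^m$.*

*Proof.* Let $T$ be the positive semidefinite operator on $\mathcal T$ with $\|Tf\|=\|\Lambda f\|/K$ for real $f$. Its complexification satisfies $\|Tf\|\gtrsim\|\Lambda f\|$. Put $\varepsilon=\min(\beta,1)$, and let $\tilde Y=Y+T\tau+e$ be as in Lemma B.1.

The left side of (B.1) is at most $2\beta+2\varepsilon D$. Since also $D\lesssim1$, we obtain

$$D\lesssim\min(1,\sqrt\beta),\qquad\int(1-\eta^2)\,d|\tilde\nu|\lesssim\beta.$$

Take $f\in E$ with $\|\Lambda f\|=G\sqrt\beta$, so that $|f|\le\sqrt{1-\eta^2}+\sqrt\beta$. We have $1-\eta^2=0$ on the support of $\nu$. By Cauchy-Schwarz, every term on the right of (B.2) is $\lesssim\sqrt\beta$, and so is $|\langle f,e\rangle|$. Hence

$$|\langle Tf,\tau\rangle|\lesssim\sqrt\beta\lesssim\|Tf\|/G.$$

By (B.3), $T$ is injective on $E$. The Hermitian projector $\Pi$ onto $TE$ thus has rank $m$, and $\|\Pi\tau\|\lesssim1/G$.

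The real symmetric operator $(\Pi+\overline\Pi)/2\succeq\Pi/2$ has at least $m$ eigenvalues that are at least $1/2$. Its quadratic form at the real vector $\tau$ is $\|\Pi\tau\|^2$. Let $P$ project onto $m$ corresponding real eigenvectors. Then $|P\tau|\lesssim1/G$, and Lemma B.1 applies. ∎

## Appendix C. The order of contact is bounded.

Let $Y$ be admissible and write $\zeta=e^{it}$. Define polynomials of degree at most $2n$ by

$$F(\zeta)=e^{int}\eta(t),\qquad A(\zeta)=e^{int}\eta'(t),\qquad|Q(e^{it})|^2=1-\eta(t)^2.$$

By the Fejér-Riesz theorem, we may choose $Q$ without zeros in the open unit disc. The function $u=-\log|Q|$ is then nonnegative and harmonic there.

For $|w|\le1$ and $r>0$, let $\Delta(w,r)$ be the closed disc with center $w$ and radius $r\max(1-|w|,1/n)$. Put $M(w,r)=\max_{\Delta(w,r)}|Q|$. On $\Delta(w,1)$, a polynomial of degree at most $2n$ is bounded by $e^2$ times its maximum on the unit circle.

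**Lemma C.1.**

*(a) If $|\zeta|\le1-1/(2n)$, then $|A(\zeta)|\lesssim|Q(\zeta)|^2$.*

*(b) If $1/6\le|\zeta|\le1$, then $|F(\zeta)|\lesssim|Q(\zeta)|^2+|\zeta|^n$.*

*(c) If $0<R\le1-1/(2n)$, then $\max_{|\zeta|=R}|Q|^2\gtrsim R^n$.*

*(d) If $|w|=1$ and $r\le1/2$, then $|F-c\zeta^n|\lesssim M(w,r)^2$ on $\Delta(w,r)$ for some $c\in\{0,\pm1\}$.*

*Proof.* (a) On the circle, $|\eta'/(1\mp\eta)|\le n+\sum_\alpha|\zeta-\alpha|^{-1}$, where $\alpha$ runs over the at most $2n$ roots of $\zeta^n\mp F$. Hence $g=|\eta'|/(1-\eta^2)$ satisfies $\int\sqrt g\le Cn$. Now $\log|A|-2\log|Q|$ is at most the Poisson integral of $\log g$, and the Poisson kernel is at most $4n$. Jensen's inequality gives $|A|/|Q|^2\le Cn^4$.

(b) Write $\zeta=e^{i(t+i\rho)}$ with $0\le\rho\le2$, and view $u$ as a function on the upper half-plane. For $\rho\le1/n$ we have $|\eta(t+i\rho)|\le e$. For $1/n\le\rho'\le\rho$, Harnack's inequality gives $u(t+i\rho')\ge(\rho'/\rho)\,u(t+i\rho)$. By (a),

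$$|\eta'(t+i\rho')|\lesssim e^{n\rho'-2u(t+i\rho')}\le\max\big(1,e^{n\rho-2u(t+i\rho)}\big).$$

Integrate in $\rho'$ and multiply by $e^{-n\rho}$.

(c) By symmetry and the maximum principle, $\max_t|\eta'(t+i\rho)|\ge\|\eta'\|_\infty\ge K^{-6}$. Apply (a).

(d) Put $M=M(w,r)$ and $Q^*(\zeta)=\zeta^{2n}\overline{Q(1/\bar\zeta)}$, so that $QQ^*=\zeta^{2n}-F^2$. Inside the unit disc, $|Q^*|\le|Q|$. If $\zeta\in\Delta(w,r)$ lies outside it, then $1/\bar\zeta\in\Delta(w,r)$. It follows that $|1-\eta^2|\le4eM^2$ on $\Delta(w,r)$. If $M<1/4$, then $\operatorname{Re}\eta$ has a constant sign $c$ there, and $|\eta-c|\le|1-\eta^2|$. Otherwise take $c=0$. ∎

In the next lemma, $C_1$ is any fixed absolute constant, and the other constants may depend on it.

**Lemma C.2** (Rapid growth is unlikely). *Fix $|w|\le1$, $0<r\le1/2$, $1\le U\le L^3$, and integers $1\le m\le J\le K$. Let $s$ be $\zeta-w$ divided by the radius of $\Delta=\Delta(w,r)$. Write $Q=\sum Q_js^j$ and $M=M(w,r)$. Consider the conditions*

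*(i) $M\ge e^{-U}$;*

*(ii) $|F-c\zeta^n|\le K^{C_1}M^2$ on $\Delta$, for some $c\in\{0,\pm1\}$;*

*(iii) $\sum_{j<J+m}|Q_j|\le L^{-8m}M$.*

*The probability that some point of the path satisfies all three is*

$$\lesssim e^{2U}\big(K^CL^{8m}r^{J/2}\big)^m.$$

*Proof.* By a union bound, we may fix $c$ and assume $M_0\le M\le2M_0$ for a fixed $M_0\ge e^{-U}$.

For a polynomial $P=\sum P_js^j$, put $P^{[i]}=\sum_{j\ge0}P_{i+j}s^j$. Define

$$\Lambda f=r^{-J}(\zeta^nf)^{[J]}\in L^2(\{|s|=1\}),$$

with normalized arc length. The $j$-th coefficient of $\zeta^nf$ is at most $e^2r^j\|f\|_\infty$, so $\|\Lambda\|\le K$. By (ii),

$$\|\Lambda(\eta-c)\|\le\beta:=4K^{C_1}r^{-J}M_0^2.$$

Let $E\subset\mathcal T_{\mathbb C}$ consist of the functions $f=\zeta^{-n}\sum_{i<m}g_iQ^{[i]}$. Normalize so that $\sum|g_i|=1$.

For $|s|\ge1$ we have $|Q^{[i]}|\le|Q|+mM$. For $|s|\le1$, the maximum principle gives $|Q^{[i]}|\le(m+1)M$. Therefore, on $\mathbb T$,

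$$|f|\le\sqrt{1-\eta^2}+(m+1)M\lesssim\sqrt{1-\eta^2}+\sqrt\beta.\tag{C.1}$$

Next, with $g(s)=\sum g_is^{-i}$,

$$r^J\|\Lambda f\|\ge\|gQ\|_{L^2(|s|=1)}-\sum_{j<J+m}|Q_j|.$$

The bounds $|Q_j|\le\min(M,e^22^{-j})$ and $M\ge e^{-L^3}$ give $\sum j|Q_j|\le\Gamma M$, with $\Gamma=CL^6$. Thus $|Q|\ge M/2$ on an arc of $\{|s|=1\}$ of length $1/\Gamma$.

Lagrange interpolation at $m$ nodes of this arc, spaced by $1/(m\Gamma)$, gives $1=\sum|g_i|\le(C\Gamma)^{m-1}\max_{\rm nodes}|g|$. Averaging the square over translates of the nodes yields

$$\|gQ\|_{L^2}\ge(C\Gamma)^{-m}M\ge2L^{-8m}M.$$

By (iii), $\|\Lambda f\|\ge r^{-J}L^{-8m}M$. In particular, $\dim E=m$. Together with (C.1), this proves (B.3) with $G=K^{-C}r^{-J/2}L^{-8m}$. Since $1+1/\beta\lesssim e^{2U}$, Lemma B.2 concludes the proof. ∎

*Proof of Proposition 3.2.*

*First step: discs inside the unit disc.* For a large absolute constant $B_1$, set

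$$m=\lceil B_1L\rceil,\qquad J=\lceil B_1m\log L\rceil,\qquad V=12J,\qquad U=80LV.$$

Then $L^2\le U\le CL^2\log L$. We claim that, except with probability $K^{-3}$, every point of the path satisfies

$$M(w,16U)\ge e^{-U}\qquad\text{for all }|w|=1.\tag{C.2}$$

If $n\le8U$, the disc in (C.2) contains the unit disc, and Lemma C.1(c) suffices. Assume now that $n>8U$. Call $1-|w|$ the *depth* of $w$. Let $\mathcal W$ be a $1/(20n)$-net, with $O(n^2)$ points, of the annulus of depths $[1/n,2/3]$.

Let $w\in\mathcal W$ and $M=M(w,1/4)$, and suppose that $|Q(w)|<e^{-V}M$. Harnack's inequality for $\log(M/|Q|)$ gives $|Q|\le e^{-V/3}M$ on $|s|\le1/2$. Hence

$$\sum_{j<J+m}|Q_j|\le4^Je^{-4J}M\le L^{-8m}M,$$

which is (iii). For large $B_1$, the bound of Lemma C.2 is $\lesssim e^{2U-Jm/2}\le e^{-LJ}$. A union bound shows that, except with probability $K^{-3}$, all points of the path and all $w\in\mathcal W$ satisfy

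$$\text{(i) and (ii) at }(w,1/4)\quad\Longrightarrow\quad|Q(w)|\ge e^{-V}M(w,1/4).\tag{C.3}$$

By Lemma C.1(b), condition (ii) holds, with a suitable $C_1$, whenever $\max_\Delta|\zeta|^n\lesssim M^2$. We now use (C.3) in two directions.

*Moving inward.* Let $N(d)$ be the maximum of $|Q|$ at depth $d$. By Lemma C.1(c), $N(1/n)\ge e^{-V}$.

Suppose that $1/n\le d<1/2$ and $N(d)\ge e^{-U}$, and let $\zeta_*$ attain $N(d)$. Choose $w\in\mathcal W$ within $1/(20n)$ of the point of depth $4d/3-1/(10n)$ on the ray of $\zeta_*$. Then $w$ has depth at least $7d/6$, and $\zeta_*\in\Delta(w,1/4)$. All points of this disc have depth at least $d-1/n$. By Lemma C.1(c), on this disc,

$$|\zeta|^n\le e^2(1-d)^n\lesssim N(d)^2\le M(w,1/4)^2.$$

So (C.3) gives $|Q(w)|\ge e^{-V}N(d)$. After at most $7L$ such steps, we reach a point with $|w|\le1/2$ and $u(w)\le8LV$. Harnack's inequality then gives $u\le72LV$ on $\{|\zeta|\le1/2\}$.

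*Moving outward.* Let $w\in\mathcal W$ have depth $d\in[3U/n,1/2)$. The disc $\Delta(w,1/4)$ contains a point $w'\in\mathcal W$ of depth at least $5d/4-1/(10n)\ge7d/6$. On this disc, $|\zeta|^n\le e^{-3nd/4}\le e^{-2U}$. Hence, if $u(w')\le U$, then (C.3) gives $u(w)\le u(w')+V$.

At most $7L$ steps connect $w$ to $\{|\zeta|\le1/2\}$. By induction, $u\le79LV\le U$ at every point of $\mathcal W$ of depth at least $3U/n$. Every point of the unit circle is within $4U/n$ of such a point. This proves (C.2).

*Second step: discs centered on the circle.* Let $|w|=1$. We have $M(w,32U)\le e^{64U}$. By (C.2) and the three-circles theorem,

$$M(w,r)\ge e^{-U}(r/16U)^{100U}\qquad(r\le16U).$$

With $x_0=100\log L$, this gives $M(w,e^{-x_0})\ge e^{-U_0}$ for some deterministic $U_0$ with $L^2\le U_0\le CL^2\log^2L$.

For a large absolute constant $B_2$, define

$$x_k=2^kx_0,\qquad\sqrt{U_{k+1}}=\sqrt{U_k}+5B_2\sqrt{x_k}.$$

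Stop at the first index $k_*$ with $x_{k_*}\ge U_0$. Then $k_*\le L$, $x_{k_*}\le2U_0$, and $U_{k_*}\le(14B_2)^2x_{k_*}\le L^3$. We show by induction that $M(w,e^{-x_k})\ge e^{-U_k}$ for all $|w|=1$ and all points of the path, outside an event of probability $\lesssim e^{-L^2}$ per step.

Fix $k<k_*$, and put $x=x_k$, $r=e^{-x}$ and $m=J=\lceil B_2\sqrt{U_k/x}\,\rceil$. Since $x\le U_k$, we have $U_k+5Jx\le U_{k+1}$. A failure at step $k+1$ therefore gives a point $w$ with

$$M(w,r)\ge e^{-U_k},\qquad M(w,r^2)<r^{5J}e^{-U_k}.$$

Take $w'$ within $r^2/(2n)$ of $w$, in a fixed net of the circle of size $\lesssim e^{2x}$. Then $M':=M(w',2r)\ge e^{-U_k}$, and $M(w',r^2/2)\le r^{5J}M'$. Cauchy's estimate bounds the coefficients of $Q$ on $\Delta(w',2r)$:

$$\sum_{j<2J}|Q_j|\le r^{5J}(4/r)^{2J}M'\le L^{-8J}M'.$$

Thus (i) and (iii) hold at $(w',2r)$, and (ii) holds by Lemma C.1(d). We have $r\le L^{-100}$ and $Jx\ge B_2L$. For large $B_2$, Lemma C.2 bounds the total probability of failure by

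$$\lesssim e^{2x+2U_k-xJ^2/4}\le e^{(4-B_2^2/4)U_k}\le e^{-L^2}.$$

This completes the induction. Put $r=e^{-x_{k_*}}$ and $k_0=\lceil(14B_2)^2\rceil$. Except with a further probability $K^{-3}$, we have

$$M(w,r)\ge r^{k_0}\qquad\text{for all }|w|=1.$$

*Third step: real derivatives.* Let $w=e^{it}$. On $\Delta(w,r)$, the polynomial $Q$ is within $2e^2r^{k_0+1}$ of its Taylor polynomial of degree $k_0$. Interpolate the latter at the points $e^{it_j}$, where $t_j=t+jr/(nk_0)$ and $0\le j\le k_0$. As $k_0$ is absolute and $r$ is small, $|Q(e^{it_j})|\ge r^{k_0}/C$ for some $j$.

For either choice of $z$, we get $z(t_j)\ge(1-\eta(t_j)^2)/2\ge r^{2k_0}/C$. On the other hand, Taylor's formula and Bernstein's inequality give

$$z(t_j)\le e\max_{i\le2k_0}|z^{(i)}(t)|+r^{2k_0+1}.$$

So (3.1) holds with $k_1=2k_0$ and $a=r^{2k_0+1}$. ∎

## Appendix D. Low-order contact and counting.

*Proof of Proposition 3.3.* Put $b=a^B$. Write $\preceq$ for an inequality up to a factor $a^{-C}$, where $C$ does not depend on $B$ once $B$ is large. Such factors absorb powers of $K$.

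If $k=3$, take $|s|=a/n^4$ with sign opposite to that of $z'''(t)$. Then (3.2) gives $z(t+s)\le3b-a|s|^3/8<0$ for large $B$, which is impossible.

Now let $k\ge4$ and $\varepsilon=b^{1/k}$. Fix the choice of $z$ and an arc $I$ with center $t_*$ and length $\delta$. Here $\delta\le a/(2n^{k+1})$ is a power of $a$, chosen below independently of $B$. Let $\mathfrak B$ be the set of admissible points that satisfy (3.2) at some $t\in I$. Define $T:\mathbb R^2\to\mathcal T$ by

$$\langle f,T\tau\rangle=K^{-4}\big(\tau_1f'(t_*)+\tau_2f''(t_*)\big).$$

Let $Y$ and $\tilde Y=Y+T\tau+e$ lie in $\mathfrak B$, with associated points $t$ and $\tilde t$, where $|\tau|\le1$ and $\|e\|\le2\varepsilon$.

*Motion of the certificate.* On $I$ we have $|\eta^{(k)}|\ge a/2$. Comparing $\eta^{(k-1)}$ at $t$ and $\tilde t$ gives $|\tilde t-t|\preceq D+b$.

For $j=1,2$, both $\tilde\eta^{(j)}$ and $\tilde\eta^{(j+1)}$ are at most $b$ in modulus at $\tilde t$. Hence

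$$|(\tilde\eta-\eta)^{(j)}(t)|\preceq b+|\tilde t-t|^2\preceq b+\delta D,$$

and the bound $b+\delta D$ also holds at $t_*$. By (B.1), $D^2\preceq|\tau|(b+\delta D)+\varepsilon D$. Therefore

$$D\preceq\delta|\tau|+\varepsilon.\tag{D.1}$$

*Location of the spikes.* For $|s|\le a/n^{k+1}$, Taylor's formula gives

$$|\tilde\eta'(\tilde t+s)|\ge\frac{a|s|^{k-1}}{2(k-1)!}-3b.$$

Every spike $t'$ of $\tilde\nu$ is a zero of $\tilde\eta'$. So either $|t'-\tilde t|\preceq\varepsilon$, or $|t'-t|\ge a/(2n^{k+1})$. The same alternative holds for $\nu$, with $t$ in place of $\tilde t$.

*Test functions.* Let $w=e^{it}$, and let $A_0$ be the Taylor polynomial of $A$ at $w$ of degree $k-2$. Its coefficients are $\preceq b$, and the next Taylor coefficient of $A$ has modulus $\succeq1$. Put

$$f_j=\zeta^{-n}\,\frac{A-A_0}{(\zeta-w)^{k-1-j}}\in\mathcal T_{\mathbb C}\qquad(j=1,2).$$

By Bernstein's inequality, $\|f_j\|\preceq1$. The function $f_j$ vanishes to order exactly $j$ at $t$, with $|f_j^{(j)}(t)|\succeq1$. The matrix $(f_j^{(i)}(t))_{i,j=1,2}$ is thus triangular, and its inverse has norm $\preceq1$. For small $\delta$, this bound on the inverse also holds at $t_*$.

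At a spike $t'$ of $\nu$ or $\tilde\nu$ of the first kind, $|f_j(t')|\preceq|t'-t|\preceq\varepsilon+D$. At a spike of the second kind, $|f_j(t')|\preceq|\eta'(t')|+b\preceq D+b$. By (B.2) and (D.1),

$$|\tau|\preceq D+\varepsilon\preceq\delta|\tau|+\varepsilon.$$

Choose $\delta$ small enough to absorb the first term, so that $|\tau|\preceq\varepsilon$.

By Lemma B.1 with $m=2$, the path meets $\mathfrak B$ with probability $\preceq\varepsilon$. Summing over both choices of $z$ and over $O(1/\delta)$ arcs gives a bound $a^{B/k-C}$. This is at most $a$ for large $B$. ∎

*Proof of Proposition 3.4.* Now let $\preceq$ hide a factor $\kappa^{-C}$. Fix a sign and an arc $I$ with center $t_*$ and length $\delta$, where $\delta\le\kappa/(2n^3)$ is a sufficiently high fixed power of $\kappa$. Let $\mathfrak B$ consist of the admissible, $\kappa$-non-degenerate points that have a massless contact point of that sign in $I$.

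Define $T:\mathbb R\to\mathcal T$ by $T\tau=K^{-1}\tau\varphi_{t_*}$. Let $0<\varepsilon\le1$. Let $Y$ and $\tilde Y=Y+T\tau+e$ lie in $\mathfrak B$, with massless contact points $t,\tilde t\in I$, where $|\tau|\le1$ and $\|e\|\le2\varepsilon$.

Since $|\eta''|\ge\kappa/2$ on $I$, we have $|\tilde t-t|\preceq D$. Also,

$$|(\tilde\eta-\eta)(t)|=|\tilde\eta(t)-\tilde\eta(\tilde t)|\preceq|\tilde t-t|^2\preceq\delta D,$$

and the bound $\delta D$ also holds at $t_*$. By (B.1), $D\preceq\delta|\tau|+\varepsilon$.

Put $f=\zeta^{-n}A/(\zeta-e^{it})\in\mathcal T_{\mathbb C}$. Then $\|f\|\preceq1$ and $|f(t)|=|\eta''(t)|\ge\kappa$, so $|f(t_*)|\ge\kappa/2$. The function $f$ vanishes on the support of $\nu$, because $t$ is massless.

Each spike $t'$ of $\tilde\nu$ is a zero of $\tilde\eta'$ other than $\tilde t$. It therefore lies at distance at least $\kappa/n^3$ from $\tilde t$, and $|f(t')|\preceq|\eta'(t')|\preceq D$. By (B.2), $|\tau|\preceq D+\varepsilon\preceq\delta|\tau|+\varepsilon$. The choice of $\delta$ gives $|\tau|\preceq\varepsilon$.

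Consider a grid of $[K^{-4},K^2]$ with step $\varepsilon K^{-3}$. Let $Z_\varepsilon$ count the grid points $\theta$ for which $\operatorname{dist}(\theta\Phi^Ty,\mathfrak B)<\varepsilon$. Lemma B.1 with $m=1$ gives $\mathbb EZ_\varepsilon\preceq1$, uniformly in $\varepsilon$.

Any finite set of points of the path in $\mathfrak B$ has distinct nearest grid points once $\varepsilon$ is small, and each of these is counted by $Z_\varepsilon$. The number of points of the path in $\mathfrak B$ is therefore at most $\liminf_{j\to\infty}Z_{1/j}$. By Fatou's lemma, this variable has expectation $\preceq1$. Summing over both signs and $O(1/\delta)$ arcs completes the proof. ∎
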